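\documentclass[12pt,final]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}

\newcommand{\ol}{\overline}
\newcommand{\wdt}{\widetilde}
\newcommand{\tm}{\times}
\newcommand{\sbs}{\subset}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\frp}{\mathfrak{p}}
\newcommand{\frn}{\mathfrak{n}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\ds}{ds}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{\sc Remark}[section]

\begin{document}
\begin{center}
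{\bf On the existence of smooth orthonormal wavelets\\ with coefficients in a prescribed number ring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip+0.6cm

{\small{\bf Abstract.} We determine, for every dilation $m$ and multiplicity $r$, which subrings of a real number field contain the filter coefficients of compactly supported orthonormal wavelets of arbitrarily high smoothness. Rational coefficients suffice unless $(m,r)$ is $(2,1)$, $(2,2)$, or $(4,1)$, and their denominators can then be taken to be powers of $m$. In particular, there are arbitrarily smooth $8$-band wavelets, and dyadic multiwavelets of multiplicity $3$, whose filter banks consist of finite binary fractions. A scalar dyadic wavelet with rational coefficients has only one vanishing moment, whereas a ring which allows three vanishing moments allows any number of them. Whenever the criterion is met, every real scalar filter can be approximated by filters over the ring which keep orthogonality and all the vanishing moments exactly.}

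\vskip+0.2cm \noindent {\small {\em MSC:} 42C40, 65T60, 11E08, 22E67}

\vskip+0.2cm\noindent {\small {\em Keywords:} Paraunitary matrix functions, wavelets with rational coefficients, vanishing moments, sums of squares}

\section{Introduction}

A compactly supported orthonormal wavelet basis is built from the finitely many coefficients of a refinement equation
\begin{equation}\label{ref}
\Phi(x)=\sum\nolimits_{k}a_k\Phi(mx-k),\qquad a_k\in\bR^{r\tm r}.
\end{equation}
Here $m\geq2$ is the dilation and $r\geq1$ is the multiplicity. A compactly supported solution $\Phi:\bR\to\bR^r$ is an {\em orthonormal scaling vector} if the integer shifts of its components are orthonormal in $L^2(\bR)$. Its {\em mask} $(a_k)$ is then {\em orthogonal},
\begin{equation}\label{orth}
\sum\nolimits_k a_ka_{k+mj}^T=m\,\delta_{0j}I_r,\qquad j\in\bZ,
\end{equation}
which makes the filter bank paraunitary. The {\em order} of the mask (see Section~2) counts the vanishing moments of the wavelets. Orthogonality and order are expressed by equations, and rounding the coefficients destroys them in general. One would therefore like to have smooth wavelets whose coefficients can be written down exactly, preferably as rational numbers.

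The classical masks of high order \cite{Dau, Hel} come from spectral factorization. Their coefficients are algebraic \cite{BKN}, but they lie in a field which changes with the order. Ephremidze, Mishuris, and Spitkovsky \cite{EMS}, motivated by the design of filter banks with precise coefficients, show how to perform matrix spectral factorization and paraunitary completion exactly once suitable data are known exactly; see also \cite{KCK}. Han and Zhuang \cite{HZ} solve the completion problem over an arbitrary subfield of $\bC$. These results leave open whether a given field contains a good mask to start from. Isolated rational masks of low order are known for $m=3$, see, e.g., \cite{CL}, and the rationality of short dyadic masks is discussed in \cite{Reg}. The work closest to ours is that of Ephremidze, Gamkrelidze, and Lagvilava \cite{EGL} (see also \cite{EL}). They use the Janashia--Lagvilava parametrization to approximate the Daubechies masks by rational masks which are exactly orthogonal. However, the moments after the first one vanish only approximately.

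In the present paper, we settle the existence question. Throughout, $R$ is a subring of $\bR$, containing $1$, whose field of fractions $K$ is a number field, and $K_v$ is the completion of $K$ at a prime $v$. A mask is {\em over} $R$ if all its entries belong to $R$.

\begin{theorem}\label{Th1}
For any dilation $m\geq2$ and multiplicity $r\geq1$, the following are equivalent:

{\rm(a)} for every $k$, there is an orthonormal scaling vector of class $C^k$ whose mask is over $R$;

{\rm(b)} for every $n$, there is an orthogonal mask of order $n$ over $R$;

{\rm(c)} $1/m\in R$, and $-1$ is a sum of $mr-1$ squares in $K_v$ for every prime $v$ of $K$ dividing $m$.

\noindent If these conditions hold, then in {\rm(a)} each high-pass filter can also be taken over $R$ up to a scalar normalizing factor. No such factor is needed if $m$ is a power of $2$.
\end{theorem}

The condition on squares is automatic except in three cases (see Section~3.1). For $(m,r)=(2,1)$ it says that $\sqrt{-1}\in K_v$ for all $v\mid2$. For $(m,r)=(2,2)$ and $(4,1)$ it says that all the degrees $[K_v:\bQ_2]$ are even. Hence we get

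\begin{corollary}\label{Cor1}
{\rm(i)} Arbitrarily smooth orthonormal scaling vectors with rational masks exist if and only if $(m,r)\notin\{(2,1),(2,2),(4,1)\}$. The masks can then be taken over $\bZ[1/m]$.

{\rm(ii)} For $(m,r)=(8,1)$ and $(2,3)$, there are arbitrarily smooth compactly supported orthonormal wavelets whose entire filter banks are over $\bZ[1/2]$.

{\rm(iii)} Let $D>1$ be a square-free integer. Arbitrarily smooth scalar dyadic orthonormal scaling functions with masks over $\bQ(\sqrt D)$ exist if and only if $D\equiv7\pmod 8$.
\end{corollary}

For scalar masks, the obstruction appears almost at once.

\begin{theorem}\label{Th2}
Let $r=1$, and suppose that {\rm(c)} fails. Then there is no orthogonal mask over $R$ of order $2$ if $m\geq3$, and none of order $3$ if $m=2$. For $m=2$ there is no rational orthogonal mask of order $2$.
\end{theorem}

Thus the loss of the higher moments in \cite{EGL} cannot be avoided at any length. The largest order of a dyadic mask over $\bQ(\sqrt3)$ is $2$, attained by the four-tap Daubechies mask. On the other hand, the ring generated by the six-tap Daubechies mask carries wavelets of every smoothness. The last assertion of Theorem~\ref{Th2} has a short proof and may have been noticed before, although we know of no reference.

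In the absence of the obstruction, exact masks are dense.

\begin{theorem}\label{Th3}
Let $r=1$, and let {\rm(c)} hold. For every real orthogonal mask $(b_k)$ of order $n\geq1$ and all $N,\varepsilon>0$, there is an orthogonal mask $(a_k)$ of order $n$ over $R$ such that $\sum_k(1+|k|)^N|a_k-b_k|<\varepsilon$.
\end{theorem}

The algebraic core of the existence proofs is the interpolation of fractional delays. Call a prime number $p$ {\em $d$-admissible} if $1/p\in R$ and $-1$ is a sum of $d-1$ squares in $K_v$ for every $v\mid p$. Condition (c) says that all prime divisors of $m$ are $mr$-admissible.

\begin{theorem}\label{Th4}
Let $d\geq2$, and let $\mu_1,\ldots,\mu_d$ be rational numbers with sum $0$. In order that for every $n$ there exist a paraunitary Laurent polynomial matrix $U$ over $R$ with
\begin{equation}\label{delay}
U(z)=\diag(z^{\mu_1},\ldots,z^{\mu_d})+O(|z-1|^n),\qquad z\to1,
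\end{equation}
it is necessary and sufficient that all primes dividing the denominators of the $\mu_i$ be $d$-admissible.
\end{theorem}

\begin{remark}
The lengths of the masks are not prescribed in these theorems; in Theorem~\ref{Th3} they may grow as $\varepsilon\to0$. This freedom lets us work in a group, where commutators are available, instead of looking for rational points on a fixed variety. We obtain no useful bound for the lengths.
\end{remark}

Sections 2 and 3 contain the notation and the standard facts which we use, and Section~4 contains the arithmetic lemmas. Theorem~\ref{Th4} is proved in Section~5, and an approximation theorem for paraunitary matrices in Section~6. Theorem~\ref{Th1} is proved in Section~7, and Theorems~\ref{Th2} and \ref{Th3} in Section~8. Section~9 gives some explicit masks.

\section{Notation and definitions}

Let $\bT$ be the unit circle, $e_i$ the standard basis vectors, $E_{ij}=e_ie_j^T$, and $\one=(1,\ldots,1)^T$. We write $q(x)=\sum x_i^2$. For a real Laurent polynomial matrix $A$, let $\wdt A(z)=A(1/z)^T$. The group of $d\tm d$ Laurent polynomial matrices $U$ over $R$ which are paraunitary, $\wdt UU=I$, is denoted by $\calU$.

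The sign $\equiv$ between power series in $t$ means congruence modulo $t^n$, unless another modulus is shown. Between smooth functions of $z\in\bT$, it means that their difference is $O(|z-1|^n)$. The two meanings agree under $z=e^t$. Let $\calU_n=\{U\in\calU:U\equiv I\}$ and $\calU_0=\calU$. These are normal subgroups of $\calU$, and commutators of elements of $\calU_1$ and $\calU_{n-1}$ belong to $\calU_n$.

A {\em projection} is a real symmetric idempotent $P$. For it we set
$$
\sigma_P=I-2P,\qquad z^{kP}=I-P+z^kP\quad(k\in\bZ).
$$
The matrix $\sigma_P$ is orthogonal, and $z^{kP}\in\calU$ if $P$ is over $R$. For a subspace $V\sbs\bR^d$, $SO(V)$ is the group of rotations of $\bR^d$ fixing $V^\perp$ pointwise.

Masks are finitely supported. The polyphase components and the symbol of a mask are
$$
A_s(z)=\sum\nolimits_j a_{s+mj}^Tz^j\quad(0\leq s<m),\qquad M(\xi)=\frac1m\sum\nolimits_k a_ke^{-ik\xi},
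$$
so that
\begin{equation}\label{MA}
M(\xi)^*=\frac1m\sum\nolimits_{s=0}^{m-1}e^{is\xi}A_s(e^{im\xi}).
\end{equation}
The {\em polyphase matrix} $A$ is the $mr\tm r$ block column formed by $A_0,\ldots,A_{m-1}$. Condition \eqref{orth} is equivalent to each of the identities
\begin{equation}\label{QMF}
\wdt AA=mI_r,\qquad \sum\nolimits_{l=0}^{m-1}(MM^*)(\xi+2\pi l/m)=I_r,
\end{equation}
and it implies $\|M(\xi)\|\leq1$. These relations also apply to rapidly decreasing sequences $(a_k)$. With $\hat\Phi(\xi)=\int\Phi(x)e^{-ix\xi}dx$, equation \eqref{ref} reads $\hat\Phi(m\xi)=M(\xi)\hat\Phi(\xi)$. The high-pass filters are given by the remaining columns of any completion of $A$ to a square Laurent polynomial matrix $\mathbf A$ with $\wdt{\mathbf A}\mathbf A=mI$.

A mask has {\em order} $n$ (which always means at least $n$) if there is $y\in\bR[[t]]^r$ with $y(0)\neq0$ and
\begin{equation}\label{SR}
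A_s(e^t)\,y(t)\equiv e^{-st/m}\,y(t/m),\qquad 0\leq s<m.
\end{equation}
This is the polyphase form of the usual sum rules \cite{Han}. For $r=1$ it means that
\begin{equation}\label{SR1}
A_s(e^t)\equiv c(t)e^{-st/m},\quad 0\leq s<m,\quad\text{for some series $c$ with }c(0)=1.
\end{equation}
Equivalently, $\sum a_k=m$ and $(1+z+\dots+z^{m-1})^n$ divides $\sum a_kz^k$.

A {\em loop} is a $C^\infty$ matrix function $F$ on $\bT$ with $F(\ol z)=\ol{F(z)}$, i.e., with real Fourier coefficients $F_k$. Limits and closures of loops refer to the $C^\infty$ topology, which is defined by the submultiplicative norms $\sum_k(1+|k|)^N\|F_k\|$. A {\em cutoff} at $1$ or $-1$ is a real-valued scalar loop which equals $1$ near that point and has a sufficiently small support. We also fix a smooth, odd, $2\pi$-periodic real function $\eta$ with $\eta(\xi)=\xi$ near $0$.

\section{Preliminary observations}

\subsection*{3.1}
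We use the following facts from number theory (see \cite{Lam, OM}).

The field $K$ is dense in $\bR\tm\prod_{v\mid p}K_v$ (weak approximation), and the nonzero squares are open in $K_v$. If $p$ is not invertible in a subring $S$ of $K$, then there is $v\mid p$ with $|x|_v\leq1$ for all $x\in S$ (Chevalley's extension theorem).

The form $q$ is isotropic on $K_v^d$, i.e., has a nontrivial zero there, if and only if $-1$ is a sum of $d-1$ squares in $K_v$. Every quadratic form in five or more variables over $K_v$ is isotropic. For $d=3,4$, the form $q$ is isotropic unless $v\mid2$ and $[K_v:\bQ_2]$ is odd. A nondegenerate isotropic space contains a hyperbolic plane. If $q$ is isotropic on $K_v^4$, then, having determinant $1$, it vanishes on a two-dimensional subspace.

Finally, $\bQ_2(\sqrt D)$ contains $\sqrt{-1}$ if and only if $-D$ is a square in $\bQ_2$, which for square-free $D$ means $D\equiv7\pmod8$. So Corollary~\ref{Cor1} follows from Theorem~\ref{Th1}.

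\subsection*{3.2}
Let $b$ be a Laurent polynomial column over $K$ with $\wdt bb=m$. The well-known lattice factorization \cite{Vai} gives
\begin{equation}\label{lat}
b(z)=z^{\pm P_1}\cdots z^{\pm P_k}x,\qquad x\in K^d,\quad q(x)=m,
\end{equation}
with projections $P_i$ over $K$. Indeed, using $P=I$, we may assume that $b=\sum_{j=0}^Nb_jz^j$ with $b_N\neq0$. If $N\geq1$, then $b_0^Tb_N=0$, and for $P=b_Nb_N^T/q(b_N)$ the column $z^{-P}b$ is a polynomial of degree less than $N$.

\subsection*{3.3}
{\em The mask of an orthonormal scaling vector $\Phi\in C^{n-1}$ has order $n$.} We recall the standard argument (cf.\ \cite[\S5.5]{Dau}). Each component $\psi$ of
\begin{equation}\label{psi}
m\Phi(mx-s)-\sum\nolimits_ja_{s+mj}^T\Phi(x+j)
\end{equation}
is orthogonal to the integer shifts of the components of $\Phi$. Let $\phi$ be one of these components. By \eqref{ref}, $\int\psi(x)\phi(x_0+m^{-j}x)\,dx=0$ for $x_0\in\bZ[1/m]$ and large $j$. If $l<n$ were the least integer with $\int x^l\psi\neq0$, Taylor's formula would give $\phi^{(l)}(x_0)=0$ for all such $x_0$, whence $\phi=0$. So the Laplace transform of \eqref{psi} is $O(t^n)$. This is \eqref{SR} with $y(t)=\int\Phi(x)e^{-tx}dx$. Also $y(0)\ne0$, since $|\hat\Phi(\xi)|\leq|\hat\Phi(\xi/m^j)|\to|y(0)|$.

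\subsection*{3.4}
For a closed group $G$ of unitary loops, let $\Lie G$ be the set of loops $X$ such that $e^{\tau X}\in G$ for all $\tau\in\bR$. If $\gamma(\tau)\in G$ and $\gamma(\tau)=I+\tau X+o(\tau)$ in every norm as $\tau\downarrow0$, then $\gamma(\tau/k)^k\to e^{\tau X}$, and so $X\in\Lie G$. Applying this to products and to commutators of exponentials, we get two familiar consequences. First, $\Lie G$ is a closed real linear space. Second, if all commutators of elements of $G'$ and $G''$ lie in $G$, then $[\Lie G',\Lie G'']\sbs\Lie G$.

Let $\frg_n$ be the space of loops with values in $\mathfrak{su}(d)$ which are $O(|z-1|^n)$. Laurent polynomials are dense in $\frg_n$: write $X=(z-1)^nY$, replace $Y$ by its Fourier sums, and project onto $\mathfrak{su}(d)$. A Laurent polynomial in $\frg_n$ is a sum of elements
\begin{equation}\label{XD}
X_{ij}(f)=fE_{ij}-\wdt fE_{ji},\qquad D_{ij}(h)=h(E_{ii}-E_{jj})\qquad(i\neq j),
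\end{equation}
where $f,h$ are real Laurent polynomials divisible by $(z-1)^n$ and $\wdt h=-h$. Note that $D_{ij}(h)$ is conjugate to $X_{ij}(h)$ by a rotation through $\pi/4$ in the plane of $e_i,e_j$.

\subsection*{3.5}
For $1\leq r<d$, let $\Sigma=\{A\in\bC^{d\tm r}:A^*A=mI_r\}$. This manifold is $SU(d)/SU(d-r)$, so it is simply connected, and $SO(d)$ acts transitively on its real points. For $A,B\in\Sigma$ sufficiently close, there is $L(A,B)\in\mathfrak{su}(d)$, smooth in $(A,B)$, such that
\begin{equation}\label{sec}
e^{L(A,B)}A=B,\qquad L(A,A)=0,\qquad L(\ol A,\ol B)=\ol{L(A,B)}.
\end{equation}
Namely, $L(A,B)$ is the unique small solution $X$ of $e^XA=B$ orthogonal to $\{Y\in\mathfrak{su}(d):YA=0\}$. It exists by the inverse function theorem and compactness.

\section{Some auxiliary lemmas}

The first two lemmas provide the obstruction. For $v\mid p$ and $f=\sum f_kt^k\in K_v[[t]]$, let
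$$
\|f\|_v=\sup\nolimits_k|f_k|_v\,\rho^k,\qquad \rho=|p|_v^{1/(p-1)}<1.
$$
For vectors and matrices we take the maximum over the entries. This norm is ultrametric and submultiplicative. By Legendre's formula,
\begin{equation}\label{Leg}
|1/k!|_v\,\rho^k=\rho^{\ds(k)},
\end{equation}
where $\ds(k)$ is the sum of the digits of $k$ in base $p$. In particular, $\|e^{\pm t}-1\|_v=\rho\leq|2|_v$.

\begin{lemma}\label{L1}
Let $m\geq1$ be an integer, and let $b$ be a Laurent polynomial column of height $d$ over $K$ with $\wdt bb=m$. Then $b(e^t)$ is a finite sum
\begin{equation}\label{expan}
b(e^t)=\sum\nolimits_\nu f_\nu(t)x_\nu,\qquad \|f_\nu\|_v\leq1,\quad x_\nu\in K^d,\quad q(x_\nu)=m,
\end{equation}
with $f_\nu\in\bQ[[t]]$. If $q$ is anisotropic on $K_v^d$, then
\begin{equation}\label{bound}
\|b(e^t)\|_v\leq|m|_v^{1/2}/|2|_v.
\end{equation}
Consequently, if $p$ is not $d$-admissible, there are $v\mid p$ and $C\geq1$ such that $\|b(e^t)\|_v\leq C$ for all such columns $b$ over $R$.
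\end{lemma}

\begin{proof}
We have $e^{\pm tP}=(1+\epsilon)I-\epsilon\sigma_P$, where $\epsilon=(e^{\pm t}-1)/2$ and $\|\epsilon\|_v\leq1$. Expanding \eqref{lat} gives \eqref{expan}.

Suppose that $x\in K_v^d$ and $|2x_i|_v^2>|q(x)|_v$. By Hensel's lemma, the polynomial $q(x-\lambda e_i)=\lambda^2-2x_i\lambda+q(x)$ has two distinct roots in $K_v$. At least one of them gives a nontrivial zero of $q$. So in the anisotropic case $|2x_i|_v^2\leq|q(x)|_v$ for all $x$, and \eqref{bound} follows.

If $p$ is not $d$-admissible, then either \eqref{bound} applies for some $v\mid p$, or $1/p\notin R$. In the latter case there is $v\mid p$ with $|x|_v\leq1$ on $R$, and then $\|b(e^t)\|_v\leq1$.
\end{proof}

\begin{lemma}\label{L2}
Let $v\mid p\mid m$. Suppose that a mask over $K$ has order $n$ and that $\|A(e^t)\|_v\leq C$. If $N$ is a positive integer with $C|m|_v^N<\rho$, then $n<(2p+1)N$.
\end{lemma}

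\begin{proof}
The conditions \eqref{SR} are linear equations over $K$ for the coefficients of $y$. So we may take $y\in K[t]^r$ of degree less than $n$. Put $\kappa=\|y\|_v>0$ and $w=e^{-t}y$. The cases $s=0,1$ of \eqref{SR} show that $|y_k|_v\rho^k$ and $|w_k|_v\rho^k$ are at most $C\kappa|m|_v^k$ for $k<n$. Hence
\begin{equation}\label{small}
|y_k|_v\rho^k<\kappa\rho\quad(k\geq N),\qquad |w_k|_v\rho^k<\kappa\rho\quad(N\leq k<n).
\end{equation}
Choose a component $f$ of $y$ and an index $j$ with $|f_j|_v\rho^j=\kappa$; then $j<N$. Let $l$ be the power of $p$ with $2N\leq l<2pN$. The coefficient of $t^{l+j}$ in $e^{-t}f$ is $\sum_k\pm f_k/(l+j-k)!$. By \eqref{Leg}, the absolute value of the $k$-th term, multiplied by $\rho^{l+j}$, is
$$
|f_k|_v\,\rho^k\,\rho^{\ds(l+j-k)}.
$$
For $k=j$ this equals $\kappa\rho$. For $k\geq N$ it is smaller, by \eqref{small}. For the remaining $k$ it is at most $\kappa\rho^2$, because $l+j-k$ differs from $l$ and lies strictly between $l/2$ and $3l/2$, so that it is not a power of $p$. Thus $|w_{l+j}|_v\rho^{l+j}\geq\kappa\rho$, and \eqref{small} forces $n\leq l+j$.
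\end{proof}

The next lemma produces rotations over $R$. Its corollary is of the type usually deduced from strong approximation.

\begin{lemma}\label{L3}
Let $1/p\in R$. Let $e,w\in K^d$ be nonzero orthogonal vectors, put $\delta=q(e)q(w)$, and suppose that $\sqrt{-\delta}\in K_v$ for all $v\mid p$. Let $\Pi$ be the projection onto the plane of $e,w$, and let $J=we^T-ew^T$. Then there is $\lambda=x+y\sqrt{-\delta}$, with $x,y\in K$ and $x^2+\delta y^2=1$, such that $|\lambda|_v\neq1$ for all $v\mid p$ and the rotation
$$
g_\lambda=I-\Pi+x\Pi+yJ
$$
is over $R$.
\end{lemma}

\begin{proof}
Since $J^2=-\delta\Pi$, the map $\iota(x+y\sqrt{-\delta})=x\Pi+yJ$ is additive and multiplicative on $K'=K(\sqrt{-\delta})$. If $\lambda\ol\lambda=1$, then $g_\lambda=I+\iota(\lambda-1)$ rotates the plane through the angle $\arg\lambda$.

Each $v\mid p$ splits in $K'$. Choose one prime of $K'$ above each such $v$, and let $\alpha$ generate a positive power of their product. Then $\lambda_0=\alpha/\ol\alpha$ is a unit of $\calO=\calO_{K'}[1/p]$, where $\calO_{K'}$ is the ring of integers, and $|\lambda_0|_v\neq1$ for all $v\mid p$.

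We have $K=\bQ R$, and $\calO$ is a finitely generated module over $\bZ[1/p]\sbs R$. Therefore $\iota(N\calO)\sbs R^{d\tm d}$ for some integer $N\geq1$. As $\calO/N\calO$ is finite, a positive power $\lambda$ of $\lambda_0$ lies in $1+N\calO$, and it has the required properties.
\end{proof}

\begin{corollary}\label{CorSO}
Let $1/p\in R$. Let $V\sbs\bR^d$ be spanned by rational vectors, and suppose that $q|_V$ is isotropic over $K_v$ for all $v\mid p$. Then the matrices over $R$ in $SO(V)$ are dense in $SO(V)$.
\end{corollary}

\begin{proof}
Over each $K_v$, the space contains a pair of vectors with Gram determinant $-1$. By weak approximation, the planes to which Lemma~\ref{L3} applies are dense among the planes in $V$. The rotation $g_\lambda$ has infinite order, so its powers are dense among the rotations of its plane. Hence the closure in question contains all plane rotations in $V$, and these generate $SO(V)$.
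\end{proof}

Now let $d\geq2$, and let $p$ be $d$-admissible. Consider the graph whose vertices are the $d\tm d$ projections of rank one over $R$, with $P$ and $Q$ joined if
\begin{equation}\label{edge}
|4\tr PQ|_v>1\quad\text{for all }v\mid p.
\end{equation}
Let $\calC$ be the connected component of $E_{11}$, and let $\Lambda$ be the additive group generated by the differences $P-Q$ with $P,Q\in\calC$.

\begin{lemma}\label{L4}
The set $\calC$ contains all $E_{ii}$ and a projection whose $(1,2)$ entry is nonzero. It is invariant under conjugation by signed permutation matrices. Moreover, $\Lambda/p=\Lambda$.
\end{lemma}

\begin{proof}
By weak approximation, there is $w\in K^d$ with $w_1=0$ and $w_2\neq0$ such that $-q(w)$ is a square in every $K_v$, $v\mid p$. Apply Lemma~\ref{L3} with $e=e_1$. The unit vector
$$
u=g_\lambda^ke_1=\frac{\lambda^k+\lambda^{-k}}2\,e_1+\frac{\lambda^k-\lambda^{-k}}{2\sqrt{-\delta}}\,w
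$$
is over $R$, and $|u_1|_v,|u_2|_v\to\infty$ as $k\to\infty$ for all $v\mid p$. So, for large $k$, the projection $uu^T$ is joined to both $E_{11}$ and $E_{22}$. Permuting the coordinates $2,\ldots,d$, we get $E_{ii}\in\calC$ for all $i$.

Conjugation by an orthogonal matrix over $R$ is an automorphism of the graph. It preserves $\calC$ as soon as it maps one vertex of $\calC$ into $\calC$. This applies to the signed permutations, and also to $\sigma_P$ for $P\in\calC$.

Let $P,Q\in\calC$ and $c=\tr PQ$. From $PQP=cP$ and $QPQ=cQ$ we obtain
\begin{equation}\label{key}
(4c-2)(Q-P)=(\sigma_QP\sigma_Q-Q)+(P-\sigma_PQ\sigma_P).
\end{equation}
Each bracket on the right is again a difference of two elements of $\calC$ whose product has trace $c$. Hence the group generated by all such differences, for a fixed $c$, is a module over $\bZ[4c]$. If \eqref{edge} holds, then $1/p\in\bZ[4c]$ by Section~3.1. Since $\calC$ is connected, $\Lambda$ is the sum of these groups over the values $c$ satisfying \eqref{edge}.
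\end{proof}

\section{Proof of Theorem \ref{Th4}}

Suppose that a prime $p$ divides the denominator of $\mu_i$ and is not $d$-admissible. By Lemma~\ref{L1} with $m=1$, the norms $\|U(e^t)\|_v$, $U\in\calU$, are bounded for some $v\mid p$. But by \eqref{Leg}, the coefficient of $t^k$ in $e^{\mu_it}$ contributes $|\mu_i|_v^k\rho$ to the norm when $k$ is a power of $p$, and $|\mu_i|_v>1$. So \eqref{delay} is impossible for large $n$.

For the converse, fix $n\geq2$ and a $d$-admissible prime $p$, and work with matrices over $K[t]/(t^n)$. Let $\Gamma$ be the group generated by $e^{tP}e^{-tQ}$, $P,Q\in\calC$. Each element of $\Gamma$ is the class of $U(e^t)$ for some $U\in\calU$.

Put $\Lambda_1=\Lambda$, let $\Lambda_{j+1}$ be the additive group generated by $[\Lambda_1,\Lambda_j]$, and let $\frp_j=\bQ\Lambda_j$. By Lemma~\ref{L4}, $\Lambda_j/p=\Lambda_j$. By the Jacobi identity, $[\frp_i,\frp_j]\sbs\frp_{i+j}$. Thus
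$$
\frn=t\,\frp_1+t^2\frp_2+\dots+t^{n-1}\frp_{n-1}
$$
is a nilpotent Lie algebra over $\bQ$, and $\exp\frn$ is a group by the Campbell--Hausdorff formula. For $P\in\calC$ we have $P-I/d=\frac1d\sum_i(P-E_{ii})\in\frp_1$. Since $e^{tP}e^{-tQ}=e^{t(P-I/d)}e^{-t(Q-I/d)}$, it follows that $\Gamma\sbs\exp\frn$. The proof of the next lemma uses the root extraction arguments of Mal'cev's theory of nilpotent groups \cite{Mal}.

\begin{lemma}\label{L5}
For every $X\in\frn$, the group $\{\mu\in\bQ:e^{\mu X}\in\Gamma\}$ is nonzero and is closed under division by $p$.
\end{lemma}

\begin{proof}
For $1\leq j<n$, let $\Lambda_j'$ be the additive group of matrices $Y$ such that $\Gamma$ contains an element $I+t^jY+O(t^{j+1})$. Taking commutators, and using $\Gamma\sbs\exp\frn$, we see that $\Lambda_j\sbs\Lambda_j'\sbs\frp_j$. If $Y\in\Lambda'_j$, then $p^abY\in\Lambda_j$ for some integers $a\geq0$ and $b$ with $p\nmid b$. Hence $bY/p\in\Lambda_j$. As $Y/p$ is an integer combination of $bY/p$ and $Y$, we conclude that $Y/p\in\Lambda'_j$.

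Let $\gamma\in\Gamma$, and suppose that $\gamma\equiv\beta^p\pmod{t^j}$ with $\beta\in\Gamma$, as is the case for $j=1$. Then $\beta^{-p}\gamma=I+t^jY+O(t^{j+1})$ with $Y\in\Lambda_j'$. Choose $\beta_1=I+t^jY/p+O(t^{j+1})$ in $\Gamma$. It is central modulo $t^{j+1}$, so $\gamma\equiv(\beta\beta_1)^p\pmod{t^{j+1}}$. By induction, $\gamma$ has a $p$-th root in $\Gamma$. This root is $\exp(\frac1p\log\gamma)$, which proves the second assertion.

Similarly, suppose that $e^{kX}\equiv\gamma\pmod{t^j}$ for some $k\geq1$ and $\gamma\in\Gamma$. Then $\gamma^{-1}e^{kX}=I+t^jY+O(t^{j+1})$ with $Y\in\frp_j$. Take $l\geq1$ with $lY\in\Lambda_j$. Modulo $t^{j+1}$, the matrix $e^{klX}$ equals $\gamma^l(I+t^jlY)$, and hence it equals an element of $\Gamma$. By induction, a positive power of $e^X$ lies in $\Gamma$.
\end{proof}

Apply the lemma to $X=t(E_{ii}-E_{11})$, for which $e^X\in\Gamma$. The numbers $\mu\in\bQ$ such that $U(e^t)\equiv e^{\mu X}$ for some $U\in\calU$ form a group, and this group contains $\bZ[1/p]$ for every $d$-admissible $p$. By partial fractions, it contains $\mu_i$. The product of the corresponding matrices $U$ over $i=2,\ldots,d$ satisfies \eqref{delay}, and Theorem~\ref{Th4} is proved.

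We record one more consequence of the lemma.

\begin{corollary}\label{CorPh}
Suppose that a $d$-admissible prime exists. Among the odd real polynomials $h$ of degree less than $n$, those for which $U(e^t)\one\equiv e^{h(t)}\one$ with some $U\in\calU$ are dense.
\end{corollary}

\begin{proof}
By Lemma~\ref{L4}, $\frp_1$ contains a symmetric matrix whose $(1,2)$ entry $\alpha$ is nonzero, and $\frp_1$ is invariant under signed permutations. Applying $Y\mapsto Y-\sigma_{E_{ii}}Y\sigma_{E_{ii}}$ for $i=1,2$ and then permuting, we get $\alpha(E_{ik}+E_{ki})\in\frp_1$ for all $i\neq k$. Two successive brackets with $E_{ii}-E_{kk}$ multiply this matrix by $4$. Hence $Y=\alpha(\one\one^T-I)$ belongs to $\frp_j$ for all odd $j$. By Lemma~\ref{L5}, $\exp(\mu t^jY)\in\Gamma$ for a set of $\mu$ which is dense in $\bR$. It remains to note that $Y\one=\alpha(d-1)\one$.
\end{proof}

\section{Approximation by paraunitary matrices}

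In this section we assume that $d\geq2$ and that some prime $p$ is $d$-admissible, with $p=2$ if $d=2$. Let $G_n$ be the closure of $\calU_n$. We show that elements of $\calU_n$, which do not change the Taylor polynomial at $z=1$, can change everything else. The use of one-parameter subgroups follows the proof of the density of polynomial loops in \cite[\S3.5]{PS}.

\begin{lemma}\label{L6}
Let $V\sbs\bR^d$, $\dim V\geq2$. Suppose that a closed group $G$ of unitary loops contains $SO(V)$ and $z^P$, where $P$ is the projection onto a line in $V$. Then $\Lie G$ contains every $X\in\frg_0$ which annihilates $V^\perp$.
\end{lemma}

\begin{proof}
Use an orthonormal basis of $V$. Then $G$ contains all $z^{E_{ii}}$, so $\Lie G$ contains $z^{kE_{ii}}X_{ij}(1)z^{-kE_{ii}}=X_{ij}(z^k)$, $k\in\bZ$. It is also invariant under conjugation by $SO(V)$. Now apply Section~3.4.
\end{proof}

\begin{lemma}\label{L7}
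$\frg_n\sbs\Lie G_n$ for all $n\geq0$.
\end{lemma}

\begin{proof}
By Corollary~\ref{CorSO}, $SO(d)\sbs G_0$, so the case $n=0$ follows from Lemma~\ref{L6}. The continuous map $U\mapsto U\,U(1)^{-1}$ takes $\calU$ into $\calU_1$. Hence $G_1=\{U\in G_0:U(1)=I\}$, which gives the case $n=1$.

Let $n\geq2$. By induction and Section~3.4, $[\frg_1,\frg_{n-1}]\sbs\Lie G_n$. Since $SO(d)$ normalizes $G_n$, it suffices to show that $X_{ij}(f)\in\Lie G_n$ whenever $(z-1)^n$ divides $f$. For $d\geq3$ this follows from
$$
[X_{ik}(z-1),X_{kj}(h)]=X_{ij}((z-1)h),\qquad k\neq i,j.
$$

For $d=2$ we have instead
$$
[D_{12}(z-z^{-1}),X_{12}(h)]=X_{12}(2(z-z^{-1})h).
$$
Together with \eqref{XD}, this shows that $\Lie G_n$ contains all Laurent polynomials in $\frg_n$ which vanish at $z=-1$. The value at $-1$ of any element of $\frg_n$ is a real multiple of $J=E_{12}-E_{21}$. So it remains to find one Laurent polynomial in $\frg_n\cap\Lie G_n$ which does not vanish there.

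Since $p=2$, Theorem~\ref{Th4} gives $W\in\calU$ with $W\equiv\diag(z^{1/4},z^{-1/4})$. Put $S(z)=z^{E_{11}}W(z^2)^{-1}$. Then $S\in\calU$, $S\equiv z^{1/2}I$, and $S(-1)=\diag(-1,1)$. For every rotation $g$ over $R$ we have $gSg^{-1}S^{-1}\in\calU_n$. By Corollary~\ref{CorSO}, the curve $e^{\tau J}Se^{-\tau J}S^{-1}$ therefore lies in $G_n$. Its tangent vector $J-SJS^{-1}$ belongs to $\frg_n\cap\Lie G_n$ and equals $2J$ at $z=-1$.
\end{proof}

\begin{theorem}\label{Th5}
Let $1\leq r<d$ and $n\geq1$. If $A$ and $B$ are loops with values in $\Sigma$ and $A\equiv B$, then $B$ is a limit of loops $UA$ with $U\in\calU_n$.
\end{theorem}

\begin{proof}
We have to show that $B\in G_nA$. By Lemma~\ref{L7}, we may replace $A$ by $e^XA$ for any $X\in\frg_n$.

First take $X=\chi L(A,B)$, where $\chi$ is a cutoff at $1$. By \eqref{sec}, $X\in\frg_n$, and after the replacement $A=B$ near $1$. Next, $A(-1)$ and $B(-1)$ are real, so $B(-1)=e^YA(-1)$ with a real skew-symmetric $Y$. Using cutoffs $\chi$ at $-1$, take $X=\chi Y$ and then $X=\chi L(A,B)$. Now $A=B$ near both $1$ and $-1$.

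Since $\Sigma$ is simply connected, the restrictions of $A$ and $B$ to the upper half of $\bT$ are joined by a smooth homotopy $A^\tau$, $0\leq\tau\leq1$, which is stationary near $\pm1$. Extend it to $\bT$ by $A^\tau(\ol z)=\ol{A^\tau(z)}$. For large $k$, the loops $L(A^{j/k},A^{(j+1)/k})$ are defined and vanish near $1$, so they belong to $\frg_n$. The product of their exponentials takes $A$ to $B$.
\end{proof}

\section{Proof of Theorem \ref{Th1}}

The implication (a)$\Rightarrow$(b) is Section~3.3. If (c) fails, then Lemma~\ref{L1}, applied to the columns of $A$, and Lemma~\ref{L2} bound the order of all orthogonal masks over $R$. Hence (b)$\Rightarrow$(c).

Assume (c), put $d=mr$, and fix $n\geq2$. The hypothesis of Section~6 holds for any prime $p\mid m$. We will approximate a band-limited scaling vector of Meyer's type, keeping the condition
\begin{equation}\label{star}
A_s(z)e_1\equiv z^{\mu_s}e_1,\qquad \mu_s=\frac{m-1-2s}{2m},\quad 0\leq s<m.
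\end{equation}
This is \eqref{SR} with $y=e^{-t/2}e_1$. By \eqref{MA}, it is equivalent to
\begin{equation}\label{star2}
e_1^TM(\xi+2\pi l/m)=\delta_{0l}\,e^{-i(m-1)\xi/2}e_1^T+O(|\xi|^n),\qquad 0\leq l<m.
\end{equation}
The numbers $\mu_s$ lie in $\bZ[1/m]$ and have sum $0$. So Theorem~\ref{Th4} gives $U_0\in\calU$ with
\begin{equation}\label{U0}
U_0\equiv\diag(z^{\mu_0}I_r,\ldots,z^{\mu_{m-1}}I_r).
\end{equation}
Let $A^\circ=\one\otimes I_r$ be the block column of $m$ identity matrices.

\begin{lemma}\label{L8}
Every loop $B$ with values in $\Sigma$ which satisfies \eqref{star} is a limit of matrices $UA^\circ$, $U\in\calU$, which satisfy \eqref{star}.
\end{lemma}

\begin{proof}
Put $u=A^\circ e_1$ and $B'=U_0^{-1}B$, so that $B'e_1\equiv u$. Let $G$ be the closure of the group $\{U\in\calU:Uu\equiv u\}$; it contains $G_n$. It suffices to prove that $B'\in GA^\circ$. By Theorem~\ref{Th5}, we only need $W\in G$ with $WA^\circ\equiv B'$. For $r=1$ take $W=I$.

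Let $r\geq2$ and $V=u^\perp$. Either $\dim V\geq5$, or $m=r=2$ and $V$ is a hyperplane in a four-dimensional space. In both cases $q|_V$ is isotropic over $K_v$ for all $v\mid m$, by Section~3.1. Thus $SO(V)\sbs G$ by Corollary~\ref{CorSO}. Also $z^{E_{22}}\in G$, since $e_2\in V$. So Lemma~\ref{L6} applies to $G$ and $V$.

Near $z=1$, project the last $r-1$ columns of $B'$ onto the complexification of $V$, orthogonalize them, and normalize them to length $\sqrt m$. This changes them by $O(|z-1|^n)$. At $z=1$ they are real, and $r-1<\dim V$, so $B'(1)=gA^\circ$ with $g\in SO(V)$. Apply \eqref{sec} to frames of $r-1$ vectors in the complexification of $V$, and multiply by a cutoff at $1$. We get $X\in\frg_0$ with $Xu=0$ and $e^XgA^\circ\equiv B'$. Take $W=e^Xg$.
\end{proof}

We now define the loop to be approximated. Let $\theta$ be a smooth even real function which equals $1$ for $|\xi|\leq\pi r-1$, vanishes for $|\xi|\geq\pi r+1$, and satisfies $\sum_k\theta(\xi+2\pi rk)^2=1$. Let $\Omega$ be a real orthogonal $r\tm r$ matrix with $\Omega\one=\sqrt r\,e_1$. Put
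$$
F(\xi)=r^{-1/2}\,\theta(\xi)\,e^{-i\eta(\xi)/2}\;\Omega\,\big(e^{ij(\eta(\xi)-\xi)/r}\big)_{j=0}^{r-1}.
$$
Then $F(-\xi)=\ol{F(\xi)}$, $|F|\leq1$, and $F(\xi)=e^{-i\xi/2}e_1$ near $0$. Summing first over each residue class of $k$ modulo $r$, we find that
\begin{equation}\label{ON}
\sum\nolimits_k(FF^*)(\xi+2\pi k)=I_r.
\end{equation}
In particular,
\begin{equation}\label{zero}
e_1^TF(\xi+2\pi k)=0\quad\text{for $k\neq0$ and $\xi$ near $0$}.
\end{equation}
Define
$$
M^0(\xi)=\sum\nolimits_kF(m(\xi+2\pi k))\,F(\xi+2\pi k)^*.
$$
A term of this sum can be nonzero only if $|\xi+2\pi k|\leq(\pi r+1)/2\leq\pi r-1$. In that case $F(\xi+2\pi k)^*F(\xi)=\delta_{0k}$, because this product is $\theta(\xi+2\pi k)\theta(\xi)$ if $r\mid k$ and is $0$ otherwise. Hence $F(m\xi)=M^0(\xi)F(\xi)$. Together with \eqref{ON}, this gives \eqref{QMF} for $M^0$, and \eqref{zero} gives \eqref{star2}. Thus the polyphase matrix $B$ of $M^0$ satisfies the hypotheses of Lemma~\ref{L8}.

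The next proof uses the normal form technique for matrix masks (cf.\ \cite{Han}).

\begin{lemma}\label{L9}
If an orthogonal mask satisfies \eqref{star2} and its symbol $M$ is sufficiently close to $M^0$ in $C^n$, then it is the mask of an orthonormal scaling vector of class $C^{n-2}$.
\end{lemma}

\begin{proof}
Let $\Delta(\xi)=\diag((1-e^{-i\xi})^n,1,\ldots,1)$ and
$$
T(\xi)=\Delta(m\xi)^{-1}M(\xi)\Delta(\xi).
$$
Put $M_j(\xi)=M(m^{j-1}\xi)\cdots M(\xi)$ and define $T_j$ in the same way, so that $T_j(\xi)=\Delta(m^j\xi)^{-1}M_j(\xi)\Delta(\xi)$. The superscript $0$ marks the same objects for $M^0$. By \eqref{star2}, the first row of $M\Delta$ vanishes to order $n$ at all the points $2\pi l/m$. Hence $T$ is continuous, and by Taylor's formula
\begin{equation}\label{TT}
\|T-T^0\|_\infty\leq C\|M-M^0\|_{C^n},
\end{equation}
with $C$ independent of $M$.

By \eqref{zero} and the compactness of the support of $F$,
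\begin{equation}\label{DF}
|\Delta(\xi)^{-1}F(\xi)|\leq C|\xi|^{-n}.
\end{equation}
From $M^0_j(\xi)F(\xi)=F(m^j\xi)$ and \eqref{ON} we get
$$
M_j^0(\xi)=\sum\nolimits_kF(m^j(\xi+2\pi k))F(\xi+2\pi k)^*.
$$
For large $j$ and $|\xi|\leq\pi$, only the term $k=0$ survives, and only for $\xi$ near $0$, where $|F(\xi)^*\Delta(\xi)|\leq|\xi|^n$. So \eqref{DF} yields $\|T_j^0\|_\infty\leq Cm^{-jn}$. Put $\beta=n-\frac12$, and fix $j_0$ with $\|T^0_{j_0}\|_\infty<m^{-j_0\beta}$. By \eqref{TT}, the same inequality holds for $T_{j_0}$ when $M$ is close enough to $M^0$. Then
\begin{equation}\label{Tj}
\|T_j\|_\infty\leq Cm^{-j\beta}\quad\text{for all }j\geq0.
\end{equation}

Consider the cascade sequence $F_j(\xi)=M_j(\xi/m^j)F(\xi/m^j)$. We have $F_{j+1}(m\xi)=M(\xi)F_j(\xi)$. By \eqref{QMF}, each $F_j$ satisfies \eqref{ON}, and $|F_j|\leq1$. Let $|\xi|>\pi$, and choose $l\geq1$ with $\pi/m<|\xi|/m^l\leq\pi$. If $j\geq l$, then by \eqref{Tj}
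$$
|F_j(\xi)|\leq\|M_l(\xi/m^l)\|=\|\Delta(\xi)T_l(\xi/m^l)\Delta(\xi/m^l)^{-1}\|\leq Cm^{-l\beta}.
$$
If $j<l$, then $|\xi/m^j|>\pi$, and \eqref{DF}, \eqref{Tj} give $|F_j(\xi)|\leq Cm^{-j\beta}|\xi/m^j|^{-n}$. In both cases
\begin{equation}\label{decay}
|F_j(\xi)|\leq C(1+|\xi|)^{-\beta},
\end{equation}
with $C$ independent of $j$ and $\xi$.

The matrix $M(0)$ is a contraction and $e_1^TM(0)=e_1^T$, so $M(0)e_1=e_1$. Both $M(\xi)e_1$ and $F(\xi)$ are thus $e_1+O(|\xi|)$. Since $\|M\|\leq1$, the sequences $F_j(\xi)$ and $M_j(\xi/m^j)e_1$ converge pointwise to a common limit $\hat\Phi(\xi)$. By \eqref{decay}, $F_j\to\hat\Phi$ in $L^2$. Hence $\Phi$ has orthonormal shifts and satisfies \eqref{ref}, and $\Phi\in C^{n-2}$ by \eqref{decay}. Finally, the functions $M_j(\xi/m^j)e_1$ are uniformly bounded, and they are Fourier transforms of real measures supported in a fixed interval. So $\Phi$ is real and compactly supported.
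\end{proof}

Since $n$ is arbitrary, Lemmas~\ref{L8} and \ref{L9} prove (a), with a polyphase matrix of the form $UA^\circ$, $U\in\calU$. To complete it, take a nonsingular integer $m\tm m$ matrix $H$ with orthogonal columns, the first of which is $\one$. Then $U(H\otimes I_r)$ is over $R$, and it becomes the required completion when its columns are normalized to length $\sqrt m$. If $m$ is a power of $2$, we take a Hadamard matrix for $H$, and no normalization is needed. This completes the proof of Theorem~\ref{Th1}.

\section{Proofs of Theorems \ref{Th2} and \ref{Th3}}

In this section $r=1$ and $d=m$.

\begin{proof}[Proof of Theorem \ref{Th2}]
Suppose that an orthogonal mask over $R$ has order $2$. By \eqref{SR1},
\begin{equation}\label{first}
A_0'(1)-A_1'(1)=1/m.
\end{equation}
Hence $1/m\in R$, which is all of (c) unless $m=2$ or $4$. In these two cases, let $v\mid2$, so that $\rho=|2|_v$.

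Let $m=4$. If $q$ is anisotropic on $K_v^4$, then $\|A(e^t)\|_v\leq1$ by \eqref{bound}. So $|A_s'(1)|_v\leq|1/2|_v$, contrary to \eqref{first}. Thus (c) holds.

Let $m=2$ and $K=\bQ$. If $x_1^2+x_2^2=2$ with $x_1,x_2\in\bQ$, then both numbers are $2$-adic units, as one sees by clearing denominators and reducing modulo $4$. So $|x_1-x_2|_v\leq|2|_v$. By \eqref{expan}, $\|A_0(e^t)-A_1(e^t)\|_v\leq|2|_v$. Therefore $|A_0'(1)-A_1'(1)|_v\leq1$, again contrary to \eqref{first}.

Finally, let $m=2$, and suppose that the mask has order $3$ while $i=\sqrt{-1}\notin K_v$. Conjugate elements of $K_v(i)$ have the same absolute value. So $|x_1\pm ix_2|_v=|1\pm i|_v$ whenever $x\in K^2$ and $q(x)=2$. By \eqref{expan}, the series
$$
g_\pm(\tau)=\frac{A_0(e^{2\tau})\pm iA_1(e^{2\tau})}{1\pm i}
$$
have $v$-integral coefficients and constant term $1$. Hence the same is true of $g_+/g_-$. But by \eqref{SR1},
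$$
\frac{g_+(\tau)}{g_-(\tau)}\equiv\frac{1-i}{1+i}\cdot\frac{1+ie^{-\tau}}{1-ie^{-\tau}}
=\frac1{\cosh\tau}-i\tanh\tau\equiv1-i\tau-\frac{\tau^2}2\pmod{\tau^3},
$$
and $1/2$ is not $v$-integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
Let $B$ be the polyphase column of $(b_k)$. By \eqref{SR1}, $B_s(e^t)\equiv e^{h(t)+\mu_st}$, where $\mu_s$ is given by \eqref{star} and $h$ is a real polynomial of degree less than $n$. The identity $\wdt BB=m$ shows that $h$ is odd. By Corollary~\ref{CorPh}, there are an odd polynomial $h_1$, arbitrarily close to $h$, and $U_1\in\calU$ with $U_1(e^t)\one\equiv e^{h_1(t)}\one$. Put
$$
B'(e^{i\xi})=\exp\big((h_1-h)(i\eta(\xi))\big)\,B(e^{i\xi}).
$$
This is a loop with values in $\Sigma$, and it tends to $B$ as $h_1\to h$. With $U_0$ from \eqref{U0}, we have $B'\equiv U_0U_1\one$. By Theorem~\ref{Th5}, $B'$ is a limit of columns $UU_0U_1\one$ with $U\in\calU_n$. Each of these is the polyphase column of an orthogonal mask of order $n$ over $R$.
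\end{proof}

\section{Numerical examples}

The following masks illustrate the algebraic part of the construction. We make no claim about the smoothness of their scaling functions. We write $[u]=uu^T/q(u)$.

\subsection*{9.1}
Let $m=8$ and $R=\bZ[1/2]$. The vectors
$$
u=(3,2,0,0,-1,-1,0,-1)^T,\qquad w=(1,1,2,1,1,0,-2,-2)^T
$$
satisfy $q(u)=q(w)=16$, $\one^Tu=\one^Tw=2$, $u^Tw=6$, and $u+w=(4,3,\ldots,-3)^T$. Hence
$$
A(z)=z^{[u]}z^{[w]}\one=\one+\frac{z-1}8\,(u+w)+\frac{3(z-1)^2}{64}\,u
$$
satisfies \eqref{SR1} with $n=2$. It gives the orthogonal mask of order $2$
\begin{align*}
(a_0,\ldots,a_{23})=\tfrac1{64}(&41,46,48,56,61,69,80,85,\\
&14,12,16,8,6,-2,-16,-18,\\
&9,6,0,0,-3,-3,0,-3).
\end{align*}

\subsection*{9.2}
If $U$ is a palindromic product of factors $z^{kP}$, then $U(1/z)=U(z)^{-1}$. So $\log U(e^t)$ is odd and has no $t^2$ term, as in the symmetric splitting methods of numerical analysis.

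Let $m=3$ and $R=\bZ[1/3]$. Let $P_1,\ldots,P_4$ be the projections onto $(-1,1,1)^T$, $(-1,2,2)^T$, $(1,1,-1)^T$, $(2,2,-1)^T$, and put $H=\diag(1,0,-1)$. Identity \eqref{key}, with $P=[\one]$ and $Q=E_{11},E_{33}$, gives $P_1-P_2-P_3+P_4=H/3$. Therefore
$$
U(z)=z^{-P_1}z^{P_2}z^{P_3}z^{-P_4}\,\diag(z,1,z^{-1})\,z^{-P_4}z^{P_3}z^{P_2}z^{-P_1}
$$
satisfies $U(e^t)=e^{tH/3}+O(t^3)$, and $U\one$ defines an orthogonal mask of order $3$ over $\bZ[1/3]$.

\subsection*{9.3}
Let $m=2$ and $R=\bZ[1/2,\sqrt7]$. The projections $Q_\pm$ onto $(3,\pm\sqrt7)^T$ are over $R$, and $Q_++Q_-=\diag(9/8,7/8)$. Hence
$$
U(z)=z^{-2}\,z^{Q_+}z^{2Q_-}z^{Q_+}=\diag(z^{1/4},z^{-1/4})+O(|z-1|^3),
$$
and $U\one$ defines a ten-tap dyadic orthogonal mask of order $3$ over $R$. By Theorem~\ref{Th2}, no dyadic orthogonal mask of this order, of any length, exists over $\bQ(\sqrt D)$ for $D=2,3,5,6$.

\end{document}
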